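\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\title{Exact recovery for mirror distance clustering via a trace identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic networks can be grouped by comparing their Euclidean mirrors, which are curves that summarize how each network changes. We give a short proof of the main theorem of Zheng, Athreya, Zlatic, Clayton and Priebe, which bounds the error of the estimated mirror distances and guarantees exact recovery of the groups. One trace identity controls both spectral steps of their algorithm, and the triangle inequality controls both alignment steps. The proof needs no eigenvector expansion, no $\sin\Theta$ theorem and no perturbation theory for polar factors. It gives the same rate under weaker spectral conditions on the mirrors, for any number of time points.
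\end{abstract}

\noindent{\it Keywords:} Euclidean mirror, Procrustes distance, matrix perturbation

\section{Introduction}

A time series of networks is a large object, but its pattern of change can often be described by a curve in a few dimensions. This curve is the \emph{mirror} of \cite{athreya}. Zheng et al.\ \cite{zheng} use mirrors to sort a collection of dynamic networks into groups that evolve alike, with applications to connectomes and trade. Their algorithm, Dynamic Network Clustering through Mirror Distance (DNCMD), embeds each graph and compares the embeddings across time. It then builds a mirror by classical multidimensional scaling (CMDS) and compares the mirrors across networks. Their main result, \cite[Theorem~5]{zheng}, bounds the error in this last comparison and deduces exact recovery.

The only proof of this result that we know of is the one in \cite{zheng}, which treats the four stages in turn. It imports the error of the graph embeddings from the expansion in \cite{tang}, and follows the optimal rotation between two time points with a perturbation bound for polar factors. It analyzes CMDS through Wedin's theorem and approximate commutation relations for the eigenvalue matrices and their square roots. It then returns to polar factors to compare the mirrors.

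We observe that DNCMD performs the same pair of operations twice: it embeds symmetric matrices, and it takes Procrustes distances between the embeddings. The second operation is stable by the triangle inequality, so the optimal rotations need not be followed. The first is stable by Lemma~\ref{lem}, whose proof is the computation of one trace. The only external inputs beyond basic linear algebra and probability are Weyl's inequality and a standard bound on the norm of a random matrix.

Both observations have precedents. The metric property of the Procrustes distance is classical \cite{bhatia}, and \cite{chen} uses a bound of the same form as Eq.~\eqref{eq:tri} for a Procrustes--Wasserstein distance between graph embeddings. The closest relatives of Lemma~\ref{lem} bound the Procrustes distance by the distance between Gram matrices; see \cite[Lemma~5.4]{tu}, \cite{ge} and \cite[Theorem~1]{arias}. The last of these papers also treats CMDS when the target distances are exactly Euclidean. Factoring a difference of squares through a sum and a difference is familiar from the inequality of Powers and St{\o}rmer \cite{powers}. Our addition is to carry the discarded parts of the two spectra through that computation. They enter as a single quadratic form, so truncation needs no separate analysis and negative eigenvalues of any size are harmless. This matters because Procrustes distances need not be Euclidean.

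Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:thm} states the results and compares their hypotheses with those of \cite{zheng}, and Section~\ref{sec:disc} concludes. The supplementary material contains an example concerning sparsity (Section~\ref{sec:ex}) and the complete proofs (Section~\ref{sec:proofs}).

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$, and let $\mathcal O_k$ be the orthogonal group. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ stand for the spectral norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. We put $\langle E,F\rangle=\tr(F^\top E)$, order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, and write $\preceq$ for the semidefinite order.

Asymptotic notation refers to $n\to\infty$ and is uniform over networks and time points. As in \cite{tang}, a bound holds \emph{with high probability} if, for every $a>0$, it holds with probability at least $1-n^{-a}$ for all large $n$, with an implied constant that may depend on $a$.

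The Procrustes distance between $X,X'\in\mathbb R^{N\times k}$ is
$$\delta(X,X')=\min_{O\in\mathcal O_k}\|XO-X'\|_F.$$
It is symmetric, and it satisfies the triangle inequality because $\|XOO'-X''\|_F\le\|XO-X'\|_F+\|X'O'-X''\|_F$. Hence, for any four matrices of the same size,
\begin{equation}\label{eq:tri}
|\delta(\hat X,\hat X')-\delta(X,X')|\le\delta(\hat X,X)+\delta(\hat X',X').
\end{equation}

\section{Model}\label{sec:model}

We use the model of \cite[Section~2]{zheng}. There are $m$ dynamic networks on $n$ vertices, each observed at $T$ times. Network $i$ at time $t$ is a random dot product graph with adjacency matrix $A^{(i)}_t$ and deterministic latent positions $X^{(i)}_t\in\mathbb R^{n\times d}$. That is, it is undirected and loopless, and its edges are independent, with probabilities given by $P^{(i)}_t=X^{(i)}_tX^{(i)\top}_t\in[0,1]^{n\times n}$.

One definition covers both adjacency spectral embedding and CMDS.

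\begin{definition}[Spectral embedding]
A $k$-dimensional embedding of a symmetric matrix $S$ is a matrix $U|\Lambda|^{1/2}$, where $\Lambda=\operatorname{diag}(\lambda_1(S),\dots,\lambda_k(S))$, $SU=U\Lambda$ and $U^\top U=I$.
\end{definition}

With $J=I-\mathbf 1\mathbf 1^\top/T$, and with $\circ2$ denoting the entrywise square, set
\begin{equation}\label{eq:DB}
D^{(i)}_{s,t}=n^{-1/2}\,\delta(X^{(i)}_s,X^{(i)}_t),\qquad B^{(i)}=-\tfrac12J(D^{(i)})^{\circ2}J.
\end{equation}
The mirror $M^{(i)}\in\mathbb R^{T\times r}$ is an $r$-dimensional embedding of $B^{(i)}$, and the mirror distances are
\begin{equation}\label{eq:Dstar}
D^\star_{i,j}=T^{-1/2}\,\delta(M^{(i)},M^{(j)}).
\end{equation}
Labels $Y_i\in[K]$ divide the networks into $K$ nonempty clusters. The model requires $D^{(i)}=D^{(j)}$ when $Y_i=Y_j$, and $D^\star_{i,j}\ge c>0$ when $Y_i\ne Y_j$.

\section{Algorithm}\label{sec:alg}

Given the adjacency matrices and $d$, $r$, $K$, the DNCMD algorithm of \cite{zheng} runs as follows.

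\textbf{Step 1.} Take a $d$-dimensional embedding $\hat X^{(i)}_t$ of each $A^{(i)}_t$. Substitute these in Eq.~\eqref{eq:DB} to get $\hat D^{(i)}$ and $\hat B^{(i)}$, and take an $r$-dimensional embedding $\hat M^{(i)}$ of $\hat B^{(i)}$.

\textbf{Step 2.} Substitute the $\hat M^{(i)}$ in Eq.~\eqref{eq:Dstar} to get $\hat D^\star$. Starting from singletons, repeatedly merge the two groups with the smallest linkage until $K$ groups remain.

The linkage of two groups may be any value between the smallest and the largest entry of $\hat D^\star$ joining them. This includes single, complete and average linkage. For fixed $m$ we also allow Ward's criterion.

\section{Theoretical Results}\label{sec:thm}

The main result is Theorem~\ref{thm:main}. We reach it through bounds for the doubly centered matrices and for the mirrors. Write
$$\tau=Tn^{-1}(n\rho_n)^{1/2}.$$

\begin{theorem}\label{thm:B}
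Let $d$ be fixed, and let $\rho_n\in(0,1]$ be a sparsity factor, in the sense that $\|P^{(i)}_t\|_\infty\lesssim n\rho_n$. Suppose that $n\rho_n\ge\log n$ and $\lambda_1(P^{(i)}_t)\asymp\lambda_d(P^{(i)}_t)\asymp n\rho_n$. Then for each $i$, with high probability,
$$\|\hat B^{(i)}-B^{(i)}\|_F\lesssim\tau.$$
\end{theorem}

\begin{theorem}\label{thm:M}
Suppose in addition that $\lambda_r(B^{(i)})=\omega(\tau)$ and $\lambda_{r+1}(B^{(i)})\le\lambda_r(B^{(i)})/12$. Then, with high probability,
$$T^{-1/2}\,\delta(\hat M^{(i)},M^{(i)})\lesssim\frac{T^{1/2}(n\rho_n)^{1/2}}{n\,\lambda_r^{1/2}(B^{(i)})}.$$
\end{theorem}

In \cite{zheng} it is assumed that $\lambda_r(B^{(i)})=\omega(\tau)$ and $\lambda_{r+1}(B^{(i)})=O(\tau)$, which implies our condition for large $n$. The rate above is obtained there when $\lambda_1(B^{(i)})/\lambda_r(B^{(i)})$ is bounded. We need no bound on this ratio, on $r$ or on $T$.

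\begin{theorem}\label{thm:main}
Suppose that the conditions of Theorem~\ref{thm:M} hold with $\lambda_r(B^{(i)})\asymp\lambda$ for all $i\in[m]$, where $m$ is fixed or at most polynomial in $n$. Then, with high probability,
$$\|\hat D^\star-D^\star\|_{\max}\lesssim\varepsilon:=\frac{T^{1/2}(n\rho_n)^{1/2}}{n\,\lambda^{1/2}}.$$
If moreover $c=\omega(\varepsilon)$, then with high probability
\begin{equation}\label{eq:sep}
\hat D^\star_{i,j}<c/2\ \text{ whenever }Y_i=Y_j,\qquad \hat D^\star_{i,j}>c/2\ \text{ whenever }Y_i\ne Y_j,
\end{equation}
and DNCMD returns the true partition.
\end{theorem}

\begin{remark}[Conventions implicit in \cite{zheng}]
The proof in \cite{zheng} rests on \cite[Theorem~2.1]{tang}, where $d$ is fixed and the sparsity factor bounds every edge probability. We have kept only the weaker consequence $\|P^{(i)}_t\|_\infty\lesssim n\rho_n$. It cannot be omitted: Section~\ref{sec:ex} shows that \cite[Theorem~5]{zheng} would be false if ``sparsity factor'' meant only $\|P^{(i)}_t\|\asymp n\rho_n$. Similarly, the bound on $m$ is implicit in the passage in \cite{zheng} from one pair of networks to the maximum over all pairs.
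\end{remark}

\begin{remark}[Degenerate alignments]
The polar factor steps in \cite{zheng} use lower bounds on the smallest singular values of $X^{(i)\top}_sX^{(i)}_t$ and $M^{(i)\top}M^{(j)}$. The hypotheses do not supply these bounds. For instance, the first matrix vanishes when the two graphs are supported on disjoint halves of the vertex set. Eq.~\eqref{eq:tri} covers such cases as well.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

The guarantee for DNCMD follows from two uses of one deterministic lemma and two uses of the triangle inequality. The randomness of the graphs enters only through $\|A^{(i)}_t-P^{(i)}_t\|$, so graphs at different times or in different networks may be arbitrarily dependent. We have not treated the separate results in \cite[Section~4.1]{zheng} on random latent positions, which concern a different population distance.

\newpage
\begin{center}
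{\Large Supplementary Material}
\end{center}
\appendix

\section{An Example Concerning Sparsity}\label{sec:ex}

This example is not used in the proofs. It satisfies the eigenvalue and separation conditions of \cite[Theorem~5]{zheng}, but it violates $\|P^{(i)}_t\|_\infty\lesssim n\rho_n$, and both conclusions fail.

Take $d=r=1$, $T=2$ and $\rho_n=n^{-3/4}$. Let $u=\rho_n^{1/2}\mathbf 1$, let $v$ be $u$ with its first entry replaced by $1$, and put $\beta=\|v-2u\|/\|u\|$, so that $\beta\to1$. Give three networks the latent positions
$$(v,\,2u),\qquad(u,\,(1+\beta)u),\qquad(u,\,3u).$$
The distances $b_i=D^{(i)}_{1,2}$ are $b_1=b_2=\beta\rho_n^{1/2}$ and $b_3=2\rho_n^{1/2}$, so the clusters are $\{1,2\}$ and $\{3\}$. Since $T=2$, we have $B^{(i)}=b_i^2J/2$ and $D^\star_{i,j}=|b_i-b_j|/2$, and likewise for the estimates. Thus $\lambda_2(B^{(i)})=0$, $\lambda\asymp\rho_n=\omega(\tau)$ and $\varepsilon\asymp n^{-1/2}$, and we may take $c\asymp n^{-3/8}=\omega(\varepsilon)$.

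By Chernoff's bound, with high probability the graph generated by $v$ has a vertex of degree $\gtrsim n^{5/8}$, while all degrees in the other five graphs are $\lesssim n^{1/4}$. In any graph, $\|\hat X\|_F^2=\lambda_1(A)$ lies between the square root of the maximum degree and the maximum degree. Hence $\hat b_1\gtrsim n^{-11/32}$, whereas $\hat b_2,\hat b_3\lesssim n^{-12/32}$. It follows that $\hat D^\star_{1,2}=\omega(\varepsilon)$ although $D^\star_{1,2}=0$, and that DNCMD merges networks $2$ and $3$.

\section{Proof of Main Results}\label{sec:proofs}

The index $i$ is suppressed in the first two proofs, and $n$ is taken large throughout.

\subsection{Proof of Theorem~\ref{thm:B}}

We use the following bound from \cite[Remark~3.13]{bvh}; see also \cite[Theorem~3.4]{ccfm}. Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and at most $1$ in modulus. Put $\nu=\max_p\sum_q\mathbb EW_{p,q}^2$. Then, for a universal constant $C$ and all $x\ge0$,
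$$\mathbb P(\|W\|\ge4\sqrt\nu+x)\le n\,e^{-x^2/C}.$$
For $W=A_t-\mathbb EA_t$ we have $\nu\le\|P_t\|_\infty\lesssim n\rho_n$. Also $\|\mathbb EA_t-P_t\|\le1$ and $n\rho_n\ge\log n$. So for each $a>0$ there is a constant $C_a$ such that
$$\|A_t-P_t\|\le C_a(n\rho_n)^{1/2}$$
with probability at least $1-n^{-a-2}$. Call the time $t$ \emph{good} if this inequality holds. By Markov's inequality, with probability at least $1-n^{-a}$ all but at most $T/n^2$ times are good. We work on this event.

The matrix $P_t$ has rank $d$, and $X_t$ is its embedding up to an orthogonal factor. For good $t$, Lemma~\ref{lem} below with $(S,\hat S,k)=(P_t,A_t,d)$ therefore gives $\delta(\hat X_t,X_t)\lesssim1$. Moreover, $D_{s,t}\le n^{-1/2}(\|X_s\|_F+\|X_t\|_F)\lesssim\rho_n^{1/2}$. So when $s$ and $t$ are both good, Eq.~\eqref{eq:tri} yields
$$|\hat D_{s,t}-D_{s,t}|\lesssim n^{-1/2},\qquad\text{and hence}\qquad|\hat D_{s,t}^2-D_{s,t}^2|\lesssim(\rho_n/n)^{1/2}.$$
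There are at most $2T^2/n^2$ other pairs. For these we use $D_{s,t},\hat D_{s,t}\le2\sqrt d$, which holds because $\|P_t\|,\|A_t\|\le n$. Since $\|J\|\le1$,
$$\|\hat B-B\|_F^2\le\sum_{s,t}(\hat D_{s,t}^2-D_{s,t}^2)^2\lesssim\frac{T^2\rho_n}{n}+\frac{T^2}{n^2}\lesssim\tau^2.$$
This is the claimed bound.\hfill$\square$

\begin{lemma}\label{lem}
Let $S$ and $\hat S=S+E$ be symmetric $N\times N$ matrices with $k$-dimensional embeddings $X$ and $\hat X$, where $k<N$. If $\gamma=\lambda_k(S)>0$ and $\max\{\lambda_{k+1}(S),\|E\|\}\le\gamma/12$, then
$$\delta(\hat X,X)\le4\gamma^{-1/2}\min\{\|E\|_F,\sqrt k\,\|E\|\}.$$
\end{lemma}

\begin{proof}
Weyl's inequality $|\lambda_j(\hat S)-\lambda_j(S)|\le\|E\|$ gives $\lambda_k(\hat S)>0$ and $\lambda_{k+1}(\hat S)\le\gamma/6$. So the discarded parts $R=S-XX^\top$ and $\hat R=\hat S-\hat X\hat X^\top$ satisfy
$$RX=0,\qquad\hat R\hat X=0,\qquad R+\hat R\preceq(\gamma/4)I.$$
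Multiplying $\hat X$ on the right by an orthogonal matrix changes neither these relations nor $\delta(\hat X,X)$. By the singular value decomposition, we may thus assume that $X^\top\hat X$ is symmetric and positive semidefinite. Put
$$H=\hat X-X,\qquad Z=\hat X+X,\qquad F=HZ^\top.$$
Then $H^\top Z=\hat X^\top\hat X-X^\top X$ is symmetric, so $\langle F^\top,F\rangle=\|H^\top Z\|_F^2$. Also $Z^\top Z\succeq X^\top X\succeq\gamma I$, so $\|F\|_F^2\ge\gamma\|H\|_F^2$.

Now $E=\frac12(F+F^\top)+\hat R-R$ and $(\hat R-R)Z=-(R+\hat R)H$. Taking the inner product of $E$ with $F$ gives
$$\langle E,F\rangle=\tfrac12\|F\|_F^2+\tfrac12\|H^\top Z\|_F^2-\tr\big(H^\top(R+\hat R)H\big)\ge\tfrac12\|F\|_F^2-\tfrac\gamma4\|H\|_F^2\ge\tfrac14\|F\|_F^2.$$
Since $F$ has rank at most $k$, the left side is at most $\min\{\|E\|_F,\sqrt k\|E\|\}\,\|F\|_F$. The lemma follows from $\delta(\hat X,X)\le\|H\|_F\le\gamma^{-1/2}\|F\|_F$.
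\end{proof}

\subsection{Proof of Theorem~\ref{thm:M}}

By Theorem~\ref{thm:B}, with high probability $\|\hat B-B\|\le\|\hat B-B\|_F\lesssim\tau=o(\lambda_r(B))$. Lemma~\ref{lem} with $(S,\hat S,k)=(B,\hat B,r)$ then gives $\delta(\hat M,M)\lesssim\tau/\lambda_r^{1/2}(B)$. Divide by $\sqrt T$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

By Eq.~\eqref{eq:tri}, Theorem~\ref{thm:M} and a union bound over $i$, with high probability
$$\eta:=\|\hat D^\star-D^\star\|_{\max}\le2\max_iT^{-1/2}\,\delta(\hat M^{(i)},M^{(i)})\lesssim\varepsilon.$$
If $Y_i=Y_j$, then $B^{(i)}=B^{(j)}$, and Lemma~\ref{lem} with $E=0$ gives $D^\star_{i,j}=0$. Otherwise $D^\star_{i,j}\ge c$. When $c=\omega(\varepsilon)$ we have $\eta=o(c)$, and Eq.~\eqref{eq:sep} follows.

Suppose that more than $K$ groups remain in Step~2 and that each lies inside a true cluster, as the singletons do. Some two groups lie in the same cluster, and their linkage is below $c/2$. Groups in different clusters have linkage above $c/2$. So the next merge stays inside a cluster. By induction, the final $K$ groups are the $K$ true clusters.

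Ward's criterion for groups $G,G'$ is proportional to $\frac{|G||G'|}{|G|+|G'|}(2q_{GG'}-q_{GG}-q_{G'G'})$, where $q_{GG'}$ is the mean of $(\hat D^\star_{i,j})^2$ over $G\times G'$. This expression is at most $m\eta^2$ for groups in the same cluster, and at least $(c-\eta)^2-\eta^2$ for groups in different clusters. For fixed $m$, the same induction therefore applies.\hfill$\square$

\end{document}
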